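\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\sD}{\mathsf D}
\newcommand{\sQ}{\mathsf Q}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\pen}{pen}

\title{Joint normality of de-biased vectors for arbitrary stable estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X\in\R^{n\times p}$ have independent standardized entries, with $p/n$ bounded, and let $\rho$ be a unit vector computed from $X$. Subtracting a divergence from $X^\top\rho$ gives the vector behind de-biased estimators and out-of-sample error estimates. For Gaussian $X$, its squared norm was known to concentrate like a $\chi^2_p$ variable. We prove that the whole vector is close to Gaussian as soon as $\rho$ is $O(n^{-1/2})$-Lipschitz. After adding independent noise of any fixed size, its relative entropy with respect to the Gaussian law is bounded by a constant free of $n$ and $p$. Without added noise, it lies within Euclidean distance $O(\sqrt{\log n})$ of a $N(0,I_p)$ vector. No convexity, separability or iterative structure is required. The entries of $X$ may be non-Gaussian Lipschitz images of normal variables, provided that $\rho$ is delocalized.

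In linear regression, the result turns any stable estimator into a Gaussian sequence model, and its corrected residuals into those of a test sample. With a slower rate, the first conclusion extends to every procedure with bounded scores, once it is averaged over noisy copies of the data.

\smallskip\noindent\emph{Keywords:} de-biasing, out-of-sample error, Onsager correction, contiguity, Stein's method, non-Gaussian design.
\end{abstract}
\maketitle

\section{Introduction}

We observe $(y,X)$ from the linear model
\begin{equation}\label{LM}
y=X\beta+\varepsilon,\qquad X\in\R^{n\times p},
\end{equation}
with $p$ comparable to $n$. Let $\hat\beta$ be an estimator and $\hat\psi\in\R^n$ a vector of residuals or scores. Inference on $\beta$ rests on the product $X^\top\hat\psi$, and estimation of the out-of-sample error rests on $X(\hat\beta-\beta)$. Both would be white noise if $X$ were a fresh matrix, independent of the vector it multiplies. Mean-field theory predicts that the reuse of $X$ can be undone by subtracting one term, the Onsager correction. If $X$ has iid $N(0,1)$ entries and $\rho=\rho(X)\in\R^n$, the corrected product is
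\begin{equation}\label{xi-intro}
\xi_j=\sum_{i=1}^n\Big(x_{ij}\rho_i-\frac{\partial\rho_i}{\partial x_{ij}}\Big),\qquad j=1,\dots,p.
\end{equation}
The out-of-sample error estimates of Bellec \cite{B} are built on the following inequality \cite[Section 7]{B}. If $\|\rho\|\le1$ and $K=\E\sum_{i,j}\|\partial\rho/\partial x_{ij}\|^2$, then
\begin{equation}\label{chi2}
\E\big|\|\xi\|^2-p\|\rho\|^2\big|\le C\big(\sqrt{p(1+K)}+K\big).
\end{equation}
Bellec remarks that $\sqrt p$ is the order one would get from independent coordinates, although the $\xi_j$ are nonlinear functions of the same matrix. This paper shows that the coordinates are in fact nearly independent Gaussians. For Lipschitz $\rho$, and at any fixed resolution, the departure of all $p$ of them from an iid normal sample amounts to a bounded number of nats.

Existing proofs of joint normality use the way in which the vector was computed. Gaussian conditioning applies to approximate message passing and other first-order methods \cite{Bo,BM,BMN}. The sharpest result of this type for non-separable maps is due to Reeves \cite{R}. He obtains a coupling error of order one, with a constant exponential in the number of iterations. Longer runs have been treated for particular separable iterations \cite{LW}. Gordon's inequality applies to convex minimization \cite{TAH,CMW}, and gives the Lasso a relative error of order $n^{-1/4}$ or larger. For non-Gaussian designs, see \cite{HS} for separable penalties and \cite{LWF} for classes of non-separable iterations. Stein's formula needs less structure, but it has been applied to a few coordinates at a time \cite{Ch,BZ,BS,BT}, or to averages over coordinates, as in the recent risk estimates of \cite{TB,B2}. We know of no published result that bounds the relative entropy of a de-biased vector independently of the dimension.

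\subsection*{Contributions}
Theorem~\ref{thm:main} bounds the relative entropy of $\xi$, after adding a little noise, by a constant. It also couples $\xi$ to a standard normal vector with relative error $\sqrt{\log n/n}$. It allows non-Gaussian designs, and several vectors on both sides of $X$. The entropy bound implies contiguity, so that high-probability statements about white noise carry over even when they involve discontinuous functions of all the coordinates.

Theorem~\ref{thm:avg} gives a coupling when, as in \eqref{chi2}, only the average sensitivity $K$ is controlled.

Theorem~\ref{thm:reg} draws the consequences for \eqref{LM}. It covers the $M$-estimators of \cite{B} with any strongly convex penalty, including non-Gaussian designs for the Huber loss. It also covers contractive iterations with arbitrary denoisers, uniformly in the number of steps. Corollary~\ref{cor:bag} treats procedures with no regularity at all.

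\subsection*{Organization}
Section~\ref{sec:main} states the probabilistic results and Section~\ref{sec:reg} the statistical ones. Section~\ref{sec:stein} derives the identity on which everything rests. Sections~\ref{sec:entropy}--\ref{sec:regproof} complete the proofs.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_4$ for the $\ell_4$ norm. The operator, Frobenius and nuclear norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\circ$ is the entrywise product. The indices $a,b$ run over $[n]\times[p]$, and $E_a=e_ie_j^\top$ for $a=(i,j)$. The vectors $Z,Z'$ are standard normal, and $Z'$ is independent of everything else. The quadratic Wasserstein distance between the laws of $\xi$ and $Z$ is $W_2(\xi,Z)$. Couplings are realized on an extension of the probability space. For $\xi$ valued in $\R^q$ and $s>0$, set
\[
\KL_s(\xi)=\KL\big(\mathrm{Law}(\xi+sZ')\,\big\|\,N(0,(1+s^2)I_q)\big).
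\]

\section{Main result}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Design]\label{as:X}
The entries of $X$ are independent, with mean $0$ and variance $1$. They can be written $x_a=\phi_a(g_a)$, where $g_a\sim N(0,1)$ and $\phi_a$ is continuously differentiable with $0<\phi_a'\le\kappa$.
\end{assumption}

This is in force throughout. It allows the normal and uniform laws and finite Gaussian location mixtures, among others; a similar class is used in \cite{Ch2}. If $f_a$ is the density of $x_a$, let
\[
\tau_a=\frac1{f_a(x_a)}\int_{x_a}^\infty tf_a(t)\,dt\ \ge0
\]
be its Stein kernel. For a normal entry $\tau_a=1$, and for a uniform entry $\tau_a=(3-x_a^2)/2$.

\subsection{The corrected product}
Let $\theta=(\theta^1,\dots,\theta^m)$ be a list of vectors, with $\|\theta\|^2=\sum_r\|\theta^r\|^2$. Each is either a \emph{left} vector in $\R^n$ or a \emph{right} vector in $\R^p$. For $H\in\R^{n\times p}$, let $H*\theta\in\R^q$ be the concatenation of the products $H^\top\theta^r$ for left vectors and $H\theta^r$ for right vectors. When $\theta$ is a function of $X$, its \emph{corrected product} is
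\begin{equation}\label{xi}
\xi=X*\theta-\sum_a\tau_a\,E_a*\frac{\partial\theta}{\partial x_a}.
\end{equation}
For one left vector $\rho$ this reads $\xi_j=\sum_i(x_{ij}\rho_i-\tau_{ij}\,\partial\rho_i/\partial x_{ij})$, which is \eqref{xi-intro} in the Gaussian case. Localization is measured by
\[
\sD(\theta)=\begin{cases}0&\text{if all entries of $X$ are normal},\\ \sum_r\|\theta^r\|_4^4&\text{otherwise}.\end{cases}
\]
Except in Sections~\ref{sec:reg} and~\ref{sec:regproof}, $C$ denotes constants that depend only on $\kappa$, $m$ and the number $L$ below.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $d=n+p$. Assume that for all $X,\tilde X\in\R^{n\times p}$,
\[
\|\theta(X)\|\le L,\qquad \sD(\theta(X))\le \frac Ld,\qquad\|\theta(X)-\theta(\tilde X)\|\le\frac L{\sqrt d}\|X-\tilde X\|_F,
\]
and that $\E\langle\theta^r,\theta^{r'}\rangle=I\{r=r'\}$ for vectors on the same side. Then
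\begin{equation}\label{main}
\KL_s(\xi)\le\frac C{s^2}\quad\text{for all }s>0,\qquad\qquad W_2(\xi,Z)^2\le C\log(1+q).
\end{equation}
\end{theorem}

For comparison, $\E\|Z\|^2=q$. The Lipschitz scale $d^{-1/2}$ is that of the simplest example, $Xv/\sqrt n$ with a fixed unit vector $v$. It is also the scale proved in \cite{B} for $M$-estimators. The condition on inner products is a normalization, which can be reached by taking linear combinations when the expected Gram matrices are well conditioned.

\begin{corollary}\label{cor:contig}
In the setting of Theorem~\ref{thm:main}, let $\xi_s=(\xi+sZ')/\sqrt{1+s^2}$.
\begin{enumerate}
\item For every Borel set $B\subset\R^q$,
\[
\P(\xi_s\in B)\le\frac{Cs^{-2}+\log2}{\log(1/\P(Z\in B))}.
\]
\item On average over the subsets of $[q]$ of size $k$, the total variation distance between the corresponding marginal of $\xi_s$ and $N(0,I_k)$ is at most $Cs^{-1}\sqrt{k/q}$.
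\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) is the data processing inequality for the indicator of $B$. For (2), Han's inequality for product reference measures bounds the average relative entropy of the marginals by $(k/q)\KL_s(\xi)$, and Pinsker's inequality concludes.
\end{proof}

Thus whatever holds with probability tending to one for white noise also holds for $\xi_s$. The event may concern singular values after reshaping, extreme order statistics, or the output of any selection rule.

\subsection{Average sensitivity}
Let $\sQ(\theta)=\sum|\langle\theta^r,\theta^{r'}\rangle-I\{r=r'\}|$, the sum being over pairs $(r,r')$ on the same side.

\begin{theorem}\label{thm:avg}
Assume that $\theta$ is weakly differentiable, that $\|\theta\|\le L$, and that $K=\E\sum_a\|\partial\theta/\partial x_a\|^2$ is finite. Then
\[
W_2(\xi,Z)^2\le C(1+K)\big(\sqrt q+q\,\E[\sD(\theta)]^{1/2}\big)+Cq\,\E[\sQ(\theta)].
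\]
In particular, $W_2(\xi,Z)^2\le C(1+K)\sqrt p$ for Gaussian $X$ and one left vector of unit norm, whatever the value of $n$.
\end{theorem}

\subsection{What can and cannot be improved}
Let $\theta=(\rho,\eta)$ consist of two constant unit vectors, one on each side. Then $\xi=(X^\top\rho,X\eta)$ is orthogonal to $(\eta,-\rho)$. Hence $W_2(\xi,Z)\ge1$, the entropy $\KL_s(\xi)$ is bounded below by a positive function of $s$, and it is infinite at $s=0$. So the added noise is necessary, and for fixed $s$ the first bound in \eqref{main} has the optimal order. Some delocalization is also necessary, since for $\rho=e_1$ the vector $\xi$ is a row of $X$.

We do not know whether the logarithm in \eqref{main} is needed. It is absent for a fixed number of first-order iterations on a Gaussian matrix \cite{R}. We do not claim that the rate in Theorem~\ref{thm:avg} is sharp. Discrete entries are not covered.

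\subsection{Proof ingredients}
The coordinates of $\xi$ are Gaussian divergences, so one integration by parts produces a Stein matrix for $\xi$. The bounds of \cite{NPS,LNP} involve the Frobenius distance from this matrix to the identity. Here it typically has $q^2$ off-diagonal entries of size $q^{-1/2}$, and those bounds say nothing.

The large part of each entry is, however, again a divergence, and can be integrated by parts a second time. The commutation relation behind this step is classical. It underlies the random rotations of \"Ust\"unel and Zakai \cite{UZ} and the moment identities of Privault \cite{P}. The outcome is a three-index array, essentially a second-order Stein kernel in the sense of Fathi \cite{F}. Our main observation is Lemma~\ref{lem:bounds}: this array factors through the Jacobian of $\theta$, so that its $q^3$ entries have a \emph{bounded} sum of squares. The second derivatives of $\theta$ that it contains are supplied by smoothing at scale $1/q$, which moves $\xi$ by $O(1)$.

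It follows that at every noise level, no denoiser of the smoothed vector beats linear shrinkage by more than a constant in total squared error. Integrating over noise levels gives both bounds in \eqref{main}.

\section{De-biasing and out-of-sample error}\label{sec:reg}

Consider a sequence of models \eqref{LM} with $n\to\infty$, $p/n\le\gamma$ and $\kappa$ fixed. A design $X\Sigma^{1/2}$ with known $\Sigma$ reduces to this case on replacing $\beta$ by $\Sigma^{1/2}\beta$. Nothing is lost, as no separability is assumed. With $h=\hat\beta-\beta$, the out-of-sample error is $\|h\|^2$.

The noise is independent of $X$. We condition on it and treat it as deterministic. The functions $\hat\psi(y,X)$ and $\hat\beta(y,X)$ are assumed to be differentiable at the observed data almost surely. For locally Lipschitz functions this holds for Lebesgue-almost every $\varepsilon$. Define the observable quantities
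\begin{gather*}
\nu_j=\sum_i\tau_{ij}\frac{\partial\hat\psi_i}{\partial y_i},\qquad
\hat\beta^{\rm d}_j=\frac1{\nu_j}\sum_i\Big(x_{ij}\hat\psi_i-\tau_{ij}\frac{\partial\hat\psi_i}{\partial x_{ij}}\Big),\\
\hat r_i=(y-X\hat\beta)_i+\sum_j\tau_{ij}\frac{\partial\hat\beta_j}{\partial x_{ij}},
\end{gather*}
where derivatives in $X$ are taken at fixed $y$. The $z$-scores of the de-biased estimator $\hat\beta^{\rm d}$ are
\[
\zeta_j=\nu_j(\hat\beta^{\rm d}_j-\beta_j)/\|\hat\psi\|.
\]
After expanding the product, this also makes sense when $\nu_j=0$.

\subsection{Stable estimators}
We call a vector $\vartheta$, viewed as a function of $X$ at fixed $\varepsilon$, \emph{stable} if there are a constant $L$ and open sets $\Omega_n$ with $\P(X\in\Omega_n)\to1$ on which
\[
\vartheta\text{ is }Ln^{-1/2}\text{-Lipschitz},\qquad L^{-1}\le\|\vartheta\|\le L,\qquad\sD(\vartheta)\le L/n.
\]
We call a sequence of random vectors $\zeta$ \emph{white} if it has both of the following properties.
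\begin{itemize}
\item There is a standard normal $Z$ with $\|\zeta-Z\|=O_\P(\sqrt{\log n})$.
\item For every fixed $s>0$, the law of $\zeta+sZ'$ is contiguous with respect to $N(0,(1+s^2)I)$.
\end{itemize}

\begin{theorem}\label{thm:reg}
\leavevmode
\begin{enumerate}
\item If $\hat\psi/\sqrt n$ is stable, then the vector $\zeta$ of $z$-scores is white.
\item If $h$ is stable and $\|\beta\|\,\|\partial\hat\beta/\partial y\|_F=O_\P(1)$, then $(\hat r-\varepsilon)/\|h\|$ is white.
\end{enumerate}
\end{theorem}

By (1), $\hat\beta^{\rm d}$ behaves as an observation of $\beta$ in a Gaussian sequence model with noise levels $\|\hat\psi\|/|\nu_j|$. By (2), $\hat r$ behaves as $\varepsilon+\|h\|Z$, the residual vector on a fresh design. For instance, if $\|\varepsilon\|^2=O(n)$, then expanding the square gives
\[
\|\hat r\|^2/n=\|\varepsilon\|^2/n+\|h\|^2+O_\P\big(\sqrt{\log n/n}\big).
\]

\subsection{$M$-estimators}
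Let $\hat\beta$ minimize $n^{-1}\sum_i\ell((y-Xb)_i)+\pen(b)$. Here $\ell$ is convex with a $1$-Lipschitz derivative $\psi$, and $\pen$ is $\mu$-strongly convex for a fixed $\mu>0$. Put $\hat\psi=\psi(y-X\hat\beta)$ and $V=\partial\hat\psi/\partial y$, so that $\nu_j=\sum_i\tau_{ij}V_{ii}$. For Gaussian designs every $\nu_j$ equals $\Tr V$, the adjustment used in \cite{B}.

\begin{corollary}\label{cor:M}
Assume that $X$ is Gaussian or that $|\psi|\le L$. Assume that $\|h\|<L$ and $L^{-1}<\|\hat\psi\|/\sqrt n<L$ with probability tending to one. Then, for noise vectors outside Lebesgue-null sets, the vector with coordinates
\[
\zeta_j'=\big(\nu_jh_j+e_j^\top X^\top\hat\psi\big)/\|\hat\psi\|
\]
is white. With the corresponding $Z$, the estimator $\hat\beta$ is within $O_\P(\sqrt{\log n/n})$ of the minimizer of
\begin{equation}\label{seq}
b\mapsto\tfrac12\textstyle\sum_j\nu_j(b_j-\beta_j)^2-\|\hat\psi\|Z^\top b+n\pen(b).
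\end{equation}
\end{corollary}

The minimizer of \eqref{seq} is the penalized estimator computed from the sequence $\beta_j+\|\hat\psi\|Z_j/\nu_j$. For the Huber loss and a non-Gaussian design, neither $\beta$ nor $\hat\beta$ has to be delocalized.

\subsection{Iterative algorithms}
Let $\psi$ be as above with $\psi(0)=0$, and let $\|\beta\|$ and $\|\varepsilon\|/\sqrt n$ be bounded. The entries of $X$ are sub-Gaussian, so there is a constant $M$ with $\P(\|X\|_{op}<M\sqrt n)\to1$. Starting from $b^0=0$, iterate
\[
b^{t+1}=\mathcal D_t\big(b^t+n^{-1}X^\top S_t\,\psi(y-Xb^t)\big).
\]
The deterministic diagonal matrix $S_t$ has entries in $[0,2/M^2]$ and encodes step sizes and mini-batches. The denoiser $\mathcal D_t:\R^p\to\R^p$ is any $c$-Lipschitz map that fixes $0$, with $c<1$ fixed. It need not be a proximal map.

If $\|X\|_{op}<M\sqrt n$, the gradient step is nonexpansive, so $\|b^{t+1}\|\le c\|b^t\|+C$. For two such designs it follows that
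\[
\|b^{t+1}-\tilde b^{t+1}\|\le c\|b^t-\tilde b^t\|+Cn^{-1/2}\|X-\tilde X\|_F.
\]
Thus $b^t$ and $\psi(y-Xb^t)/\sqrt n$ are bounded and $Cn^{-1/2}$-Lipschitz, with $C$ free of $t$. Theorem~\ref{thm:reg}(1) therefore applies to $\hat\psi=\psi(y-Xb^t)$ for any sequence $t=t_n$, provided that $\|\hat\psi\|/\sqrt n$ stays away from zero and that $X$ is Gaussian or $\psi$ is bounded.

\subsection{Arbitrary procedures}
Let $\psi_0(y,X)\in[-1,1]^n$ be any measurable function, such as the clipped residuals of best subset selection or of a trained network. For a fixed $\sigma>0$ and independent standard normal arrays $y',X'$, set
\[
\hat\psi(y,X)=\E[\psi_0(y+\sigma y',X+\sigma X')\mid y,X].
\]

\begin{corollary}\label{cor:bag}
If $\|\beta\|\le L$ and $\P(\|\hat\psi\|>\sqrt n/L)\to1$, then $\|\zeta-Z\|=o_\P(\sqrt n)$ for some $Z\sim N(0,I_p)$.
\end{corollary}

\section{A second-order Stein identity}\label{sec:stein}

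In this section $\theta$ is as in Theorem~\ref{thm:avg}. All variables are regarded as functions of $(g_a)$, and $\partial_a$ and $\nabla$ refer to these coordinates. Thus $\E\|\nabla\theta\|_F^2\le\kappa^2K$.

\subsection{Gaussian divergences}
For a vector field $v$ on $\R^{n\times p}$, let $\delta(v)=\sum_a(g_av_a-\partial_av_a)$ and $\partial_v=\sum_av_a\partial_a$. For functions and fields that are square integrable together with their weak derivatives, Stein's first and second order formulae \cite{BZ2} state that
\begin{equation}\label{ibp}
\E[F\delta(v)]=\E[\partial_vF],\qquad\E[\delta(v)^2]=\E\|v\|^2+\E\Tr[(\nabla v)^2].
\end{equation}
For $C^2$ fields, the product rule gives
\begin{equation}\label{comm}
\partial_v\delta(w)=\langle v,w\rangle+\Tr[\nabla v\nabla w]+\delta(\partial_vw).
\end{equation}

If $\chi:\R\to\R$ is Lipschitz and centered under $N(0,1)$, then $w(g)=e^{g^2/2}\int_g^\infty\chi(t)e^{-t^2/2}dt$ solves $gw-w'=\chi$. Moreover $|w|,|w'|,|w''|\le2\|\chi'\|_\infty$ \cite[Lemma 2.4]{CGS}. Let $\omega_a$ be this solution for $\chi=\phi_a$. A change of variable shows that $\tau_a=\omega_a\phi_a'\le2\kappa^2$, where a function with index $a$ is always evaluated at $g_a$. By \eqref{ibp} in dimension one, the Lipschitz function
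\[
\chi_a=\omega_a^2+(\omega_a')^2-1
\]
is centered. Let $\varpi_a$ be the solution for $\chi=\chi_a$. For a normal entry, $\omega_a=1$ and $\chi_a=\varpi_a=0$.

Each coordinate $k\in[q]$ of $H*\theta$ is the inner product of one vector $\theta^r$ with one line of $H$, that is, a column or a row. Call this line $\mathcal L_k$, and write the coordinate as $\langle H,U_k(\theta)\rangle$. The matrix $U_k(\theta)$ carries $\theta^r$ on $\mathcal L_k$ and vanishes elsewhere. For each $r$, the lines partition $[n]\times[p]$. If $e_c$ runs over the canonical basis of the space containing $\theta$, then
\begin{equation}\label{star}
\|H*\theta\|\le\|H\|_F\|\theta\|,\qquad\sum_c\|H*e_c\|^2=m\|H\|_F^2,\qquad\sum_a\|E_a*\theta\|^2=\sum_k\|U_k(\theta)\|_F^2\le q\|\theta\|^2.
\end{equation}
For $w\in\{\omega,\varpi\}$, let $\delta_w(\theta)$ be the vector with coordinates $\delta(w\circ U_k(\theta))$, that is,
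\begin{equation}\label{deltaw}
\delta_w(\theta)=\sum_a\big\{(g_aw_a-w_a')\,E_a*\theta-w_a\,E_a*\partial_a\theta\big\}.
\end{equation}
Comparing with \eqref{xi}, we have $\xi=\delta_\omega(\theta)$.

\begin{lemma}\label{lem:L2}
For any weakly differentiable list $\theta$, bounded or not,
\[
\E\|\delta_w(\theta)\|^2\le C\big(q\,\E\|\theta\|^2+\E\|\nabla\theta\|_F^2\big).
\]
\end{lemma}

\begin{proof}
The field $v=w\circ U_k$ vanishes outside $\mathcal L_k$, so
\[
\Tr[(\nabla v)^2]\le\sum_{a,b\in\mathcal L_k}(\partial_bv_a)^2\le C\|U_k\|_F^2+C\sum_{b\in\mathcal L_k}\|\partial_b\theta^r\|^2.
\]
Apply \eqref{ibp} and sum over $k$.
\end{proof}

\subsection{Smoothing}
Let $\bar\theta$ be the image of $\theta$ under the Ornstein--Uhlenbeck semigroup at time $1/q$. Put $J=\nabla\bar\theta$ and $\bar\xi=\delta_\omega(\bar\theta)$. By Mehler's formula, $\bar\theta$ has bounded derivatives of all orders. By convexity, it inherits any bound on $\sup\|\theta\|$, $\sup\sD(\theta)$, $\E\sD(\theta)$, $\E\|\nabla\theta\|_F^2$ or the Lipschitz constant.

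\begin{lemma}\label{lem:smooth}
We have $\E\|\theta-\bar\theta\|^2\le CK/q$, $\ \E\|\xi-\bar\xi\|^2\le CK$ and $\E\|\nabla\bar\xi\|_F^2\le Cq(1+K)$.
\end{lemma}

\begin{proof}
The semigroup multiplies the Hermite component of degree $N$ by $e^{-N/q}$. Since $(1-e^{-N/q})^2\le\min(1,N/q)$ and $N^2e^{-2N/q}\le qN$,
\[
\E\|\theta-\bar\theta\|^2\le CK/q,\qquad\E\|\nabla(\theta-\bar\theta)\|_F^2\le CK,\qquad\E\|\nabla^2\bar\theta\|_F^2\le CqK.
\]
The second claim is now Lemma~\ref{lem:L2} for $\theta-\bar\theta$. For the third, differentiate \eqref{deltaw}:
\[
\partial_b\bar\xi=\delta_\omega(\partial_b\bar\theta)+\phi_b'\,E_b*\bar\theta-\omega_b'\,E_b*\partial_b\bar\theta.
\]
Sum the expected squared norms over $b$, using Lemma~\ref{lem:L2} for the first term and \eqref{star} for the other two.
\end{proof}

\subsection{Two integrations by parts}
From now on $U_k=U_k(\bar\theta)$ and $v_k=\omega\circ U_k$, so that $\bar\xi_k=\delta(v_k)$. For $k,l,u\in[q]$, define
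\[
A_{kl}=\langle v_k,v_l\rangle+\Tr[\nabla v_k\nabla v_l]-I\{k=l\},\qquad T_{klu}=\langle\partial_{v_k}v_l,\nabla\bar\xi_u\rangle.
\]
We view $T$ as a $q\times q^2$ matrix with rows indexed by $k$.

\begin{lemma}\label{lem:id}
If $F:\R^q\to\R^q$ is $C^2$ with bounded first and second derivatives, then
\begin{equation}\label{id}
\E\big[\bar\xi^\top F(\bar\xi)-\dv F(\bar\xi)\big]=\E\Big[\sum_{k,l}A_{kl}\,\partial_lF_k(\bar\xi)+\sum_{k,l,u}T_{klu}\,\partial_l\partial_uF_k(\bar\xi)\Big].
\end{equation}
\end{lemma}

\begin{proof}
The fields $v_k$ are $C^2$ and bounded together with two derivatives, while $\bar\xi$ and $\nabla\bar\xi$ grow at most linearly. So \eqref{ibp} applies below. It gives $\E[\bar\xi_kF_k(\bar\xi)]=\sum_l\E[\partial_lF_k(\bar\xi)\,\partial_{v_k}\bar\xi_l]$. By \eqref{comm},
\[
\partial_{v_k}\bar\xi_l=I\{k=l\}+A_{kl}+\delta(\partial_{v_k}v_l).
\]
By \eqref{ibp} again, $\E[\partial_lF_k(\bar\xi)\,\delta(\partial_{v_k}v_l)]=\sum_u\E[T_{klu}\,\partial_l\partial_uF_k(\bar\xi)]$. Sum over $k$ and $l$.
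\end{proof}

\begin{lemma}\label{lem:bounds}
There are decompositions $A=A^0+A^1+A^2$ and $T=T^1+T^2$ such that
\begin{gather}
\|A^0\|_{op}\le\sQ(\bar\theta),\qquad\|A^1\|_*\le C\|J\|_F^2,\qquad\E\|A^2\|_F^2\le C\big(1+K+q\,\E\sD(\theta)\big),\label{Abound}\\
\|T^1\|_F\le C\|J\|_{op}\|\nabla\bar\xi\|_F,\qquad\|T^1\|_*\le C\|J\|_F\|\nabla\bar\xi\|_F,\label{T1bound}\\
\|T^2\|_F\le C\,\sD(\bar\theta)^{1/2}\|\nabla\bar\xi\|_F.\label{T2bound}
\end{gather}
\end{lemma}

\begin{proof}
Split $q\times q$ matrices into $m^2$ blocks, indexed by pairs $(r,r')$ of vectors. For $H\in\R^{n\times p}$, let $\mathcal B(H)$ be the matrix with entries $\sum_aH_aU_{k,a}U_{l,a}$. If $r,r'$ are on the same side, its block is diagonal, with diagonal $H*(\bar\theta^r\circ\bar\theta^{r'})$. If $r$ is a left vector and $r'$ a right vector, its block has entries $H_{ij}\bar\theta^r_i\bar\theta^{r'}_j$.

\emph{The array $T$.} Since $U_l(\cdot)$ is linear,
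\[
\partial_{v_k}v_l=\omega\circ U_l(Jv_k)+\omega\circ\omega'\circ U_k\circ U_l.
\]
Let $T^1$ and $T^2$ be the contributions of the two terms. Then
\[
T^1_{klu}=\big[(\omega\circ\nabla\bar\xi_u)*(Jv_k)\big]_l=\sum_cP_{kc}R_{c,(l,u)},
\]
where $P_{kc}=(Jv_k)_c$ and $R_{c,(l,u)}=[(\omega\circ\nabla\bar\xi_u)*e_c]_l$. By the first relation in \eqref{star}, the matrix with columns $v_k$ has operator norm at most $C$. Hence $\|P\|_{op}\le C\|J\|_{op}$ and $\|P\|_F\le C\|J\|_F$. By the second relation, $\|R\|_F\le C\|\nabla\bar\xi\|_F$. The inequalities $\|PR\|_F\le\|P\|_{op}\|R\|_F$ and $\|PR\|_*\le\|P\|_F\|R\|_F$ give \eqref{T1bound}.

For Gaussian $X$ we have $T^2=0$. Otherwise, for fixed $u$, the slice $(T^2_{klu})_{k,l}$ is $\mathcal B(H)$ with $H=\omega\circ\omega'\circ\nabla\bar\xi_u$. Both $\|\bar\theta^r\circ\bar\theta^{r'}\|^2$ and $(\bar\theta^r_i\bar\theta^{r'}_j)^2$ are at most $\sD(\bar\theta)$. So each block has squared Frobenius norm at most $\sD(\bar\theta)\|H\|_F^2$, which gives \eqref{T2bound}.

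\emph{The matrix $A$.} From $\partial_bv_{k,a}=\omega_a\partial_bU_{k,a}+I\{a=b\}\omega_a'U_{k,a}$ we get
\[
A=\mathcal B(\mathbf 1)-I_q+\mathcal B(\chi)+M+M^\top+A^1,
\]
where $\mathbf 1$ is the matrix of ones, $\chi=(\chi_a)$, and
\[
M_{kl}=\sum_a\omega_a\omega_a'U_{k,a}\,\partial_aU_{l,a},\qquad A^1_{kl}=\sum_{a,b}\omega_a\omega_b\,\partial_bU_{k,a}\,\partial_aU_{l,b}.
\]
Let $A^0$ consist of the same-side blocks of $\mathcal B(\mathbf 1)-I_q$. These equal $(\langle\bar\theta^r,\bar\theta^{r'}\rangle-I\{r=r'\})I$, so $\|A^0\|_{op}\le\sQ(\bar\theta)$.

Let $a(k,c)$ be the $c$-th position on the line $\mathcal L_k$. In the block $(r,r')$,
\[
A^1_{kl}=\sum_{c,c'}\big(\omega_{a(k,c)}\,\partial_{a(k,c)}\bar\theta^{r'}_{c'}\big)\big(\omega_{a(l,c')}\,\partial_{a(l,c')}\bar\theta^r_c\big).
\]
For fixed $r$, the map $(k,c)\mapsto a(k,c)$ is a bijection onto $[n]\times[p]$. The block is therefore a product of two matrices with Frobenius norm at most $C\|J\|_F$. This bounds $\|A^1\|_*$.

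The remainder $A^2$ has three parts.

(i) The opposite-side blocks of $\mathcal B(\mathbf 1+\chi)$ have entries bounded by $C|\bar\theta^r_i\bar\theta^{r'}_j|$. Their Frobenius norm is at most $C$.

(ii) Column $l$ of $M$ is $H_l*\bar\theta$ with $H_l=(\omega_a\omega_a'\partial_aU_{l,a})_a$. Hence $\|M\|_F^2\le L^2\sum_l\|H_l\|_F^2\le C\|J\|_F^2$.

(iii) The same-side blocks of $\mathcal B(\chi)$ vanish for Gaussian $X$. Otherwise, with $z=\bar\theta^r\circ\bar\theta^{r'}$, formula \eqref{deltaw} shows that the diagonal of the block is
\[
\chi*z=\delta_\varpi(z)+\sum_a\varpi_a\,E_a*\partial_az.
\]
By Lemma~\ref{lem:L2}, $\E\|\delta_\varpi(z)\|^2\le C(q\,\E\sD(\theta)+K)$. For left vectors, coordinate $j$ of the last sum is $\sum_i\varpi_{ij}(\bar\theta^r_i\partial_{ij}\bar\theta^{r'}_i+\bar\theta^{r'}_i\partial_{ij}\bar\theta^r_i)$. By the Cauchy--Schwarz inequality in $i$, the squares of these coordinates add up to at most $C\|J\|_F^2$. Right vectors are treated in the same way.

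Adding (i)--(iii) completes \eqref{Abound}.
\end{proof}

\section{Entropy and transport bounds}\label{sec:entropy}

The first step of the next proof adapts \cite[Lemma 3.2]{F}. The coupling is a martingale embedding in the spirit of Eldan, Mikulincer and Zhai \cite{EMZ}. It costs one logarithm in $W_2^2$, where the argument of \cite[Theorem 3.3]{F} would cost two.

\begin{proposition}\label{prop:general}
Let $(\bar\xi,A,T)$ be square integrable and satisfy \eqref{id}. Put $\Lambda=\E\|A\|_F^2+2\E\|T\|_F^2$. Then
\[
\KL_s(\bar\xi)\le\frac\Lambda{2s^2},\qquad W_2(\bar\xi,Z)^2\le3\big(2+\sqrt\Lambda+2\Lambda\log(1+q)\big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the posterior mean is almost linear.} Let $Y=\bar\xi+sZ'$, and let $F$ be smooth with compact support. Apply \eqref{id} to $x\mapsto\E F(x+sZ')$ and integrate by parts in $Z'$. This gives $\E[F(Y)^\top(\bar\xi-Z'/s)]=\E[F(Y)^\top N]$, where
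\[
N_k=\frac1s\sum_lA_{kl}Z_l'+\frac1{s^2}\sum_{l,u}T_{klu}\big(Z_l'Z_u'-I\{l=u\}\big).
\]
So $\bar\xi-Z'/s$ and $N$ have the same conditional mean given $Y$. Moreover
\[
\bar\xi-\frac Y{1+s^2}=\frac{s^2}{1+s^2}\Big(\bar\xi-\frac{Z'}s\Big),\qquad\E\|N\|^2\le\frac{\E\|A\|_F^2}{s^2}+\frac{2\E\|T\|_F^2}{s^4}.
\]
By Jensen's inequality, $\E\|\E[\bar\xi\mid Y]-Y/(1+s^2)\|^2\le\Lambda$ for every $s>0$.

Now let $Y_t=t\bar\xi+B_t$, with $B$ an independent standard Brownian motion, and let $(\mathcal F_t)$ be the filtration of $(Y_t)$. By Bayes' formula, $\hat\xi_t=\E[\bar\xi\mid\mathcal F_t]$ equals $\E[\bar\xi\mid Y_t]$. Taking $s^2=1/t$ above,
\begin{equation}\label{Delta}
\E\|\Delta_t\|^2\le\Lambda\quad\text{for all }t>0,\qquad\text{where }\Delta_t=\hat\xi_t-\frac{Y_t}{1+t}.
\end{equation}
We also record that
\begin{equation}\label{lin}
\E\|\bar\xi-\hat\xi_t\|^2+\E\|\Delta_t\|^2=\E\Big\|\bar\xi-\frac{Y_t}{1+t}\Big\|^2=\frac q{1+t}+\frac{\E\|\bar\xi\|^2-q}{(1+t)^2}.
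\end{equation}

\emph{Step 2: entropy.} Let $\lambda=1/s^2$, and let $\mathcal I$ be the mutual information between $\bar\xi$ and $Y_\lambda$. Then
\[
\KL_s(\bar\xi)+\mathcal I=\E\KL\big(N(\bar\xi,s^2I)\,\big\|\,N(0,(1+s^2)I)\big)=\frac q2\log(1+\lambda)+\frac{\lambda(\E\|\bar\xi\|^2-q)}{2(1+\lambda)}.
\]
This is half the integral of \eqref{lin} over $[0,\lambda]$. The identity of Guo, Shamai and Verd\'u \cite{GSV} states that $\mathcal I=\frac12\int_0^\lambda\E\|\bar\xi-\hat\xi_t\|^2dt$. Hence $\KL_s(\bar\xi)=\frac12\int_0^\lambda\E\|\Delta_t\|^2dt\le\Lambda\lambda/2$.

\emph{Step 3: coupling.} The innovation process $\tilde B_t=Y_t-\int_0^t\hat\xi_{t'}\,dt'$ is a standard Brownian motion, by L\'evy's characterization. So $Z=\int_0^\infty(1+t)^{-1}d\tilde B_t$ is standard normal. The differential of $Y_t/(1+t)$ is $(d\tilde B_t+\Delta_t\,dt)/(1+t)$. Integrating up to time $q$,
\begin{equation}\label{three}
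\bar\xi-Z=\Big(\bar\xi-\frac{Y_q}{1+q}\Big)-\int_q^\infty\frac{d\tilde B_t}{1+t}+\int_0^q\frac{\Delta_t}{1+t}\,dt.
\end{equation}
Taking $F(x)=x$ in \eqref{id} gives $\E\|\bar\xi\|^2-q=\E\Tr A\le\sqrt{q\Lambda}$. By \eqref{lin}, the first term of \eqref{three} has second moment at most $1+\sqrt\Lambda$. The second term has second moment $q/(1+q)$.

For the third, let $t\le t'$. Then $\E[Y_{t'}\mid\mathcal F_t]=Y_t+(t'-t)\hat\xi_t$, so $(1+t)\Delta_t=(1+t)\hat\xi_t-Y_t$ is a martingale. Thus $\E\langle\Delta_t,\Delta_{t'}\rangle=\frac{1+t}{1+t'}\E\|\Delta_t\|^2$, and by \eqref{Delta},
\[
\E\Big\|\int_0^q\frac{\Delta_t}{1+t}\,dt\Big\|^2=2\int_0^q\!\!\int_t^q\frac{\E\|\Delta_t\|^2}{(1+t')^2}\,dt'\,dt\le2\Lambda\log(1+q).\qedhere
\]
\end{proof}

To undo the smoothing we use an instance of the shifted chain rule of \cite{AC}.

\begin{lemma}\label{lem:shift}
For any two random vectors, $\KL_s(\xi)\le\KL_{s/\sqrt2}(\bar\xi)+s^{-2}\,\E\|\xi-\bar\xi\|^2$.
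\end{lemma}

\begin{proof}
Let $N_1,N_2$ be independent $N(0,s^2I/2)$ vectors, independent of $\xi$, $\bar\xi$ and $Z$. By data processing, $\KL_s(\xi)$ is at most the relative entropy of $(\bar\xi+N_1,\ \xi+N_1+N_2)$ with respect to $(Z+N_1,\ Z+N_1+N_2)$. The first components contribute $\KL_{s/\sqrt2}(\bar\xi)$. Given that the first component is $x$, we compare a mixture of the laws $N(x+\xi-\bar\xi,s^2I/2)$ with $N(x,s^2I/2)$. By convexity, this contributes at most $s^{-2}\E\|\xi-\bar\xi\|^2$ on average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both $q$ and the dimension of $\theta$ are at most $md$. The Lipschitz condition therefore gives $K\le C$, $\|J\|_{op}^2\le C/d$ and $\|J\|_F^2\le C$.

Each $\langle\theta^r,\theta^{r'}\rangle$ is a $Cd^{-1/2}$-Lipschitz function of $(g_a)$, so $\E\sQ(\theta)^2\le C/d$ by the Gaussian Poincar\'e inequality. Since $|\sQ(\bar\theta)-\sQ(\theta)|\le C\|\bar\theta-\theta\|$, Lemma~\ref{lem:smooth} yields $\E\|A^0\|_F^2\le q\,\E\sQ(\bar\theta)^2\le C$. With \eqref{Abound} this gives $\E\|A\|_F^2\le C$. By \eqref{T1bound}, \eqref{T2bound} and Lemma~\ref{lem:smooth},
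\[
\E\|T\|_F^2\le\frac Cd\,\E\|\nabla\bar\xi\|_F^2\le C.
\]
So $\Lambda\le C$, and Proposition~\ref{prop:general} proves \eqref{main} for $\bar\xi$. As $\E\|\xi-\bar\xi\|^2\le C$, Lemma~\ref{lem:shift} and the triangle inequality for $W_2$ prove it for $\xi$.
\end{proof}

\section{Proof under average sensitivity}\label{sec:avg}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Bo\l botowski and Bouchitt\'e \cite[Theorem 3.1]{BB} show that for centered square integrable vectors in any dimension,
\begin{equation}\label{zolo}
W_2(\bar\xi,Z)^2\le4\sup\big\{\E f(\bar\xi)-\E f(Z):\ \nabla f\text{ is $1$-Lipschitz}\big\}.
\end{equation}
Fix such an $f$ and let $f_s(x)=\E f(x+sZ')$. Then $\|\nabla^2f_s\|_{op}\le1$. For a unit vector $v\in\R^q$ the function $v^\top\nabla f$ is $1$-Lipschitz, and
\[
\nabla^2(v^\top\nabla f_s)(x)=s^{-1}\,\E\big[Z'\,\nabla(v^\top\nabla f)(x+sZ')^\top\big].
\]
By Bessel's inequality, this matrix has Frobenius norm at most $1/s$. In other words, $\nabla^3f_s$ has operator norm at most $1/s$ as a $q\times q^2$ matrix.

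For $\alpha\in[0,\pi/2]$, put $c=\cos\alpha$, $s=\sin\alpha$ and $\Phi(\alpha)=\E f(c\bar\xi+sZ')$. Integration by parts in $Z'$, followed by \eqref{id} with $F(x)=\nabla f_s(cx)$, gives for $\alpha>0$
\[
\Phi'(\alpha)=-s\,\E\big[\bar\xi^\top F(\bar\xi)-\dv F(\bar\xi)\big]=-s\,\E\big[c\langle A,\nabla^2f_s(c\bar\xi)\rangle+c^2\langle T,\nabla^3f_s(c\bar\xi)\rangle\big].
\]
Hence $|\Phi'|\le\E\|A\|_*+\E\|T\|_*$. By \eqref{zolo}, $W_2(\bar\xi,Z)^2\le2\pi(\E\|A\|_*+\E\|T\|_*)$.

A matrix with $q$ rows has nuclear norm at most $\sqrt q$ times its Frobenius norm. So Lemmas~\ref{lem:smooth} and~\ref{lem:bounds} and the Cauchy--Schwarz inequality give
\begin{align*}
\E\|A\|_*&\le q\,\E\sQ(\theta)+C\sqrt{qK}+CK+C\sqrt q\,\big(1+K+q\,\E\sD(\theta)\big)^{1/2},\\
\E\|T\|_*&\le C\sqrt{q(1+K)}\,\big(\sqrt K+\sqrt{q\,\E\sD(\theta)}\big).
\end{align*}
Together with $\E\|\xi-\bar\xi\|^2\le CK$, these prove the theorem.
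\end{proof}

\section{Proofs for the linear model}\label{sec:regproof}

\begin{lemma}\label{lem:white}
Let $\vartheta$ be stable, and let $\Xi$ be its corrected product \eqref{xi}, defined almost everywhere on $\Omega_n$. If $\|\zeta-\Xi/\|\vartheta\|\,\|=O_\P(1)$, then $\zeta$ is white.
\end{lemma}

\begin{proof}
As in \cite{B}, extend $\vartheta$ from $\Omega_n$ to $\R^{n\times p}$ by Kirszbraun's theorem. Then project its values on the closed convex set $\{\|\cdot\|\le L,\ \sD\le L/n\}$. This changes neither the Lipschitz bound nor the values on $\Omega_n$.

For large $n$, the number $\varsigma^2=\E\|\vartheta\|^2$ lies in $[1/(2L^2),L^2]$. So Theorem~\ref{thm:main} applies to $\vartheta/\varsigma$, whose corrected product $\xi$ equals $\Xi/\varsigma$ on $\Omega_n$. The Poincar\'e inequality gives $\|\vartheta\|=\varsigma+O_\P(n^{-1/2})$, and $\|\xi\|=O_\P(\sqrt n)$. Therefore $\|\zeta-\xi\|=O_\P(1)$, and the coupling follows from \eqref{main}.

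For contiguity, fix $R>0$. Let $\zeta_R=\zeta$ if $\|\zeta-\xi\|\le R$, and $\zeta_R=\xi$ otherwise. By \eqref{main} and Lemma~\ref{lem:shift}, $\KL_s(\zeta_R)\le(C+R^2)/s^2$. Let $B_n$ be Borel sets whose $N(0,(1+s^2)I)$ measure tends to zero. As in Corollary~\ref{cor:contig}, $\P(\zeta_R+sZ'\in B_n)\to0$. Thus
\[
\limsup_n\P(\zeta+sZ'\in B_n)\le\limsup_n\P(\|\zeta-\xi\|>R),
\]
and the right side tends to zero as $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
At fixed $\varepsilon$, the derivative in $x_{ij}$ is $\partial/\partial x_{ij}+\beta_j\,\partial/\partial y_i$. So the corrected product of the left vector $\hat\psi$ is exactly $\|\hat\psi\|\zeta$, and Lemma~\ref{lem:white} gives (1). Coordinate $i$ of the corrected product of the right vector $-h$ is
\[
\hat r_i-\varepsilon_i+\sum_j\tau_{ij}\beta_j\frac{\partial\hat\beta_j}{\partial y_i}.
\]
The vector formed by the last sums has norm at most $2\kappa^2\|\beta\|\,\|\partial\hat\beta/\partial y\|_F=O_\P(1)$. Lemma~\ref{lem:white} gives (2).
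\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:M}]
We use two deterministic facts from \cite[Sections 2, 4 and 5]{B}; the second is due to Bellec and Shen \cite{BS}. First, for two designs $X,\tilde X$ and the same noise,
\[
\|h-\tilde h\|^2+\frac{\|\hat\psi-\tilde\psi\|^2}n\le\frac{\max(1,\mu^{-2})}n\,\|X-\tilde X\|_{op}^2\Big(\|h\|^2+\frac{\|\hat\psi\|^2}n\Big).
\]
Second, for almost every $(y,X)$, the matrix $V$ is positive semi-definite and the derivative of $\hat\psi$ in $x_{ij}$ at fixed $\varepsilon$ is
\[
-DX\hat Ae_j\,\hat\psi_i-Ve_i\,h_j,
\]
for some matrices with $\|D\|_{op}\le1$ and $\|\hat A\|_{op}\le(n\mu)^{-1}$.

By the first fact, $\hat\psi/\sqrt n$ is stable, with $\Omega_n$ the open set on which the assumed norm bounds hold. In the non-Gaussian case $\sD\le L^4/n$ because $|\psi|\le L$. By the second fact,
\[
\zeta_j-\zeta_j'=\|\hat\psi\|^{-1}\sum_i\tau_{ij}(DX\hat A)_{ij}\,\hat\psi_i.
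\]
Hence $\|\zeta-\zeta'\|\le2\kappa^2\|X\|_F/(n\mu)=O_\P(1)$, and $\zeta'$ is white by Lemma~\ref{lem:white}.

The optimality condition $X^\top\hat\psi\in n\,\partial\pen(\hat\beta)$ says that $\hat\beta$ minimizes \eqref{seq} with $\zeta'$ in place of $Z$. As $\nu_j\ge0$, this objective is $n\mu$-strongly convex. So the two minimizers differ by at most $\|\hat\psi\|\,\|\zeta'-Z\|/(n\mu)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bag}]
The Jacobian of $\hat\psi$ in $(y,X)$ is $\sigma^{-1}$ times the conditional covariance between $\psi_0(y+\sigma y',X+\sigma X')$ and $(y',X')$. By Bessel's inequality, its Frobenius norm is at most $\sqrt n/\sigma$. At fixed $\varepsilon$, the Jacobian of $\vartheta=\hat\psi/\sqrt n$ therefore has Frobenius norm at most $(1+L)/\sigma$.

Let $\rho=\vartheta/\max(\|\vartheta\|,1/L)$, and let $\xi$ be its corrected product. For this vector $K\le C$, $\sD(\rho)\le L^4/n$ and $\E\sQ(\rho)\le\P(\|\vartheta\|\le1/L)\to0$. Theorem~\ref{thm:avg} gives $W_2(\xi,Z)^2=o(n)$. On the event $\|\vartheta\|>1/L$, with derivatives at fixed $\varepsilon$,
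\[
\xi_j-\zeta_j=\sum_i\tau_{ij}\,\rho_i\,\frac{\partial\log\|\vartheta\|}{\partial x_{ij}}.
\]
On this event $\|\xi-\zeta\|\le2\kappa^2L(1+L)/\sigma$, which completes the proof.
\end{proof}

\end{document}
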